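# Sample-Size Control in Smooth Stochastic Programs: An Asymptotic Path-Length Formula and a Threshold for the Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset's sample-size control problem asks for the least expected work with which a feedback policy can drive an algorithm into the $\epsilon$-optimal set of a stochastic program. We determine this work as $\epsilon\to0$, up to an explicit error. We assume a convex program with a nondegenerate interior minimizer, a contractive algorithm map with a symmetric positive definite linearization, and an anticoncentration condition on the iterates. The least work is then approximately $\Gamma^2/\epsilon$, where $\Gamma$ is the length of the path along which the linearized algorithm removes a sampling error. The relative error in $\Gamma$ is $O(\log(\kappa r)/\sqrt r)$, where $\kappa$ is a condition number and $r$ is the effective dimension of the sampling error. A schedule that never observes the iterates achieves this accuracy, so feedback saves a vanishing fraction of the work when $r\gg\log^2\kappa$. This threshold has the right order: when $1\ll r\ll\log^2\kappa$, there are quadratic programs on which feedback beats every open-loop schedule by an unbounded factor.

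## 1 Introduction

A stochastic program is often solved by applying a deterministic algorithm to a sequence of sample average approximations (SAA), each started from the last iterate of the previous one. Small samples make iterations cheap and large samples make them accurate. The total work depends heavily on how the user moves from the former to the latter.

Royset [15] formulated this choice as a stochastic shortest path problem. A controller observes the iterate, selects a sample size and a number of iterations, and pays for the work until the iterate is $\epsilon$-optimal. The problem is regarded as intractable in [15] and is replaced by a heuristic one-dimensional surrogate. The surrogate policy often outperforms schedules that are asymptotically optimal in the sense of Pasupathy [11]. This leaves three questions. What is the least expected work? Which policy attains it? How much of the gain is due to feedback?

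Much is known about the order of the work as a function of $\epsilon$; see [2, 3, 9, 11, 12, 16]. Other studies select sample sizes or precision levels by optimizing a scalar upper bound on the error [7, 13, 19]. Such bounds summarize the algorithm by its worst contraction factor and do not identify the value of the control problem on a given program.

For least-squares problems, suitable step-size schedules bring the last iterate within a logarithmic factor of the statistical limit [4, 10]. Open-loop batch sizes for a kernel model of the expected loss are optimized in [18]. The recent preprints [20, 21] give lower bounds that allow data-dependent batch sizes. They concern the expected final error on quadratic problems under a prescribed budget. The controller in [15] has a further advantage: it can wait for a favorable fluctuation and stop when one occurs.

We answer the three questions, as $\epsilon\to0$, for convex programs with a nondegenerate interior minimizer and for the algorithm maps of Section 2. The main example is the projected gradient method with a constant step. Start the linearized algorithm from a random SAA error, and let $\gamma_j$ be the root-mean-square length of step $j=0,1,\dots$ in the Hessian metric. Theorem 1 states that

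$$\text{least expected work}\;\approx\;\frac{\Gamma^2}{\epsilon},\qquad \Gamma=\sum_{j\ge0}\gamma_j .$$

The relative error in $\Gamma$ is at most a universal constant times $\log(\kappa r)/\sqrt r$. Under an anticoncentration assumption, the lower bound holds for all feedback policies, including those that know the program and its solution. The upper bound is attained by single-iteration stages that use about $\Gamma\gamma_j/\epsilon$ samples when $j$ further iterations remain. For the gradient method, the parameters can be estimated at negligible cost, and the resulting algorithm stops by itself with a prescribed asymptotic confidence (Corollary 1).

Feedback is therefore asymptotically of no value when $r\gg\log^2\kappa$. Theorem 2 shows that it can gain an unbounded factor when $1\ll r\ll\log^2\kappa$. Theorem 3 treats isotropic Gaussian quadratics in dimension $d\ge5$, where $\Gamma^2=d$, and finds the exact constant $d-4$ in the limit of small steps.

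The square-root allocation in our schedule is classical; see [5] and, for batch sizes, [18]. A logarithmic bound on the path length of gradient descent on quadratics appears in [6], and spectral bands are used to design schedules in [10]. The contributions here are the matching lower bound against feedback and stopping, and the threshold at which it fails.

Section 2 states the problem. Section 3 proves the formula, Section 4 treats parameter estimation, and Section 5 examines the value of feedback.

## 2 Problem Statements

### 2.1 Stochastic Program and Algorithm Map

Let $X\subset\mathbb R^d$ be closed and convex, and consider

$$\mathbf P:\quad \min_{x\in X} f(x),\qquad f(x):=\mathbb E[F(x,\omega)].$$

We write $f^*$ for the optimal value, $X^*_\epsilon:=\{x\in X: f(x)-f^*\le\epsilon\}$, and $f_N$ for the average of $F(\cdot,\omega)$ over an independent sample of size $N$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. All maps and policies are assumed measurable.

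**Assumption 1** *The function $f$ is convex and has a minimizer $x^*$ in the interior of $X$, where it is twice differentiable with Hessian $H\succ0$. The gradient $\nabla F(x^*,\omega)$ exists almost surely, has mean zero, and has a finite nonzero covariance matrix $\Sigma$.*

Unless stated otherwise, we use $(H/2)^{1/2}(x-x^*)$ as the coordinates of $x$. Thus

$$x^*=0,\qquad f(x)-f^*=|x|^2+o(|x|^2). \tag{1}$$

In these coordinates the linearized error of the SAA solution is $\xi_N:=-\frac12\nabla f_N(0)$. It has mean zero and covariance $S/N$, where

$$S:=\tfrac12H^{-1/2}\Sigma H^{-1/2}.$$

We set $\sigma:=\|S\|^{1/2}$ and call $r:=\operatorname{tr}S/\|S\|$ the *effective dimension*.

One iteration of the algorithm on $f_N$ is a random map $A_N:X\to X$. We write $A_N^n$ for $n$ iterations with the same sample.

**Assumption 2** *There are a norm $\|\cdot\|_0$, constants $\rho<1$ and $C_0$, and a symmetric matrix $M$ with eigenvalues in $(0,1)$ such that the following hold.*

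**(i)** *Almost surely, for all $N$ and $x\in X$,*
$$\|A_N(x)\|_0\le\rho\|x\|_0+C_0|\xi_N|,$$
*and $|x|\le C_0(|A_N(x)|+|\xi_N|)$ whenever $|A_N(x)|\le1/C_0$.*

**(ii)** *For every $R$, as $N\to\infty$,*
$$\sup_{|x|\le R/\sqrt N}\sqrt N\,\big|A_N(x)-Mx-(I-M)\xi_N\big|\to0\quad\text{in probability}.$$

The *condition number* $\kappa\ge2$ is the least number for which the eigenvalues of $M$ lie in $[1/\kappa,1-1/\kappa]$. By enlarging $\rho$, we may assume $\rho\ge1-1/\kappa$.

Let $\mathcal N\subset\mathbb N$, with $1\in\mathcal N$, be the set of permitted stage lengths. The next assumption is used only for the lower bound. It limits the chance that a very small sample places the iterate almost exactly at $x^*$.

**Assumption 3** *There is a constant $C_1$ such that $\mathbb P(|A_N^n(x)|\le u/\sqrt N)\le C_1u^3$ for all $x\in X$, $N\in\mathbb N$, $n\in\mathcal N$, and $u>0$.*

The following result is stated in the original coordinates. Its bound on the Hessians is the condition given in [15] for uniform linear convergence.

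**Proposition 1** *Suppose that Assumption 1 holds and that every $F(\cdot,\omega)$ is twice continuously differentiable, with Hessian eigenvalues in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Let $A_N(x)$ be the projection of $x-\alpha\nabla f_N(x)$ onto $X$, where $0<\alpha<1/\lambda_{\max}$. Then Assumption 2 holds with $M=I-\alpha H$. Assumption 3 holds in each of the following cases.*

**(a)** *$\mathcal N=\{1\}$, and three fixed coordinates of $\nabla F(x,\omega)$ have a joint density that is bounded uniformly in $x$.*

**(b)** *$\mathcal N=\mathbb N$, $X=\mathbb R^d$, $d\ge3$, $\omega=(\omega',\zeta)$, and $F(x,\omega)=G(x,\omega')-\zeta^\top x$. Here $\zeta$ has a uniformly bounded conditional density given $\omega'$, and the functions $G(\cdot,\omega')$ are either all quadratic or all separable.*

**Proof:** See Appendix. □

### 2.2 Sample-Size Control Problem

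Fix $x_0\in X$ with $x_0\ne x^*$. At stage $k$, a policy selects $N_k\in\mathbb N$ and $n_k\in\mathcal N$. A fresh sample of size $N_k$ is then drawn, and

$$x_k=A_{N_k}^{n_k}(x_{k-1}).$$

The policy may use the entire past, independent randomization, and full knowledge of $\mathbf P$. With $k_\epsilon$ the first $k$ for which $x_k\in X_\epsilon^*$, the sample-size control problem is

$$\mathbf{SSCP}:\quad J_\epsilon:=\inf_{\text{policies}}\ \mathbb E\sum_{k=1}^{k_\epsilon}N_kn_k .$$

We let $J^{\rm ol}_\epsilon\ge J_\epsilon$ be the infimum over *open-loop* policies. These are deterministic sequences $(N_k,n_k)$, which may depend on $\mathbf P$ and $\epsilon$.

The cost model in [15] also has a charge per stage. A charge independent of $\epsilon$ does not affect Theorem 1, since our schedule uses $O(\log^2(1/\epsilon))$ stages on average.

## 3 Value of the Sample-Size Control Problem

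### 3.1 Path-Length Formula

For $j=0,1,2,\dots$, define

$$D_j:=M^j(I-M),\qquad \gamma_j:=\sqrt{\operatorname{tr}(D_jSD_j)},\qquad \Gamma:=\sum_{j\ge0}\gamma_j .$$

If $z_0$ is centered normal with covariance $S$ and $z_j=M^jz_0$, then $\gamma_j^2=\mathbb E|z_{j+1}-z_j|^2$. Hence $\Gamma$ is the length of the path $z_0,z_1,\dots$ in $L^2$.

**Theorem 1** *There is a universal constant $C$ such that, under Assumptions 1–3,*

$$\Gamma-C\sigma\log(\kappa r)\ \le\ \liminf_{\epsilon\to0}\sqrt{\epsilon J_\epsilon}\ \le\ \limsup_{\epsilon\to0}\sqrt{\epsilon J^{\rm ol}_\epsilon}\ \le\ \Gamma+C\sigma\log(\kappa r).$$

*The upper bound requires only Assumptions 1 and 2.*

The proof occupies Subsections 3.2–3.4. To interpret the result, let

$$\varphi_j:=\frac{e^{-j/\kappa}}{j+1}+\frac1{(j+1)(j+2)},\qquad \Lambda:=\sum_{j\ge0}\varphi_j\le3+\log\kappa .$$

Every eigenvalue $m$ of $M$ satisfies $m\le e^{-1/\kappa}$ and $\sum_j(j+1)m^j(1-m)^2=1$. Consequently,

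$$\sum_{j\ge0}D_j^2/\varphi_j\preceq I. \tag{2}$$

The triangle inequality, the Cauchy–Schwarz inequality, and (2) give

$$\operatorname{tr}S\le\Gamma^2\le\Lambda\operatorname{tr}S. \tag{3}$$

In particular $\Gamma\ge\sigma\sqrt r$, so the relative error in Theorem 1 is at most $C\log(\kappa r)/\sqrt r$.

The number $\operatorname{tr}S/\epsilon$ is the sample size at which the limiting distribution of an exact SAA solution has mean optimality gap $\epsilon$. Averaged stochastic approximation has the same constant [14]. The ratio $\Gamma^2/\operatorname{tr}S$, the squared ratio of path length to distance, is thus the price of using the given algorithm map.

### 3.2 An Open-Loop Schedule

We say that an iteration has *lag* $j$ if $j$ further iterations follow it.

**Algorithm 1 (Square-Root Schedule)**

**Data.** Tolerance $\epsilon\in(0,1)$, parameter $t>0$, matrices $M$ and $S$, and a starting point $x\in X$.

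**Step 0.** Set $\beta=\Gamma+\sigma(\Lambda+3t)$ and $T=\lceil\log^2(1/\epsilon)\rceil$.

**Step 1.** For $j=T-1,\dots,0$: draw a fresh sample of size $\lceil\beta(\gamma_j+\sigma\varphi_j)/\epsilon\rceil$ and perform one iteration.

**Output.** The last iterate $\hat x$.

**Proposition 2** *Suppose that Assumptions 1 and 2 hold and that Algorithm 1 is run with deterministic symmetric matrices $(M_\epsilon,S_\epsilon)\to(M,S)$, where $S_\epsilon\succeq0$. As $\epsilon\to0$, $\epsilon$ times its work converges to $\beta(\Gamma+\sigma\Lambda)$, and*

$$\limsup_{\epsilon\to0}\mathbb P(\hat x\notin X_\epsilon^*)\le e^{-t},$$

*uniformly over bounded sets of starting points. Moreover, $\mathbb E\|\hat x\|_0\le\rho^T\|x\|_0+O(\sqrt\epsilon)$, uniformly in $x\in X$.*

**Proof:** Dividing $F$ and $\epsilon$ by $\sigma^2$, we may assume that $\sigma=1$. Put $\nu_j:=\beta(\gamma_j+\varphi_j)$.

The sample size at lag $j$ is at least a constant times $\rho^j/\epsilon$. By Assumption 2(i), the iterate with $k$ iterations remaining has expected norm at most

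$$\rho^{T-k}\|x\|_0+O\Big(\sum_{j\ge k}\rho^{j-k}\sqrt{\epsilon/\rho^j}\Big)=\rho^{T-k}\|x\|_0+O(\sqrt\epsilon\,\rho^{-k/2}).$$

The case $k=0$ is the last assertion.

Now fix $k$, note that $\rho^T=o(\sqrt\epsilon)$, and apply Assumption 2(ii) and the central limit theorem to the last $k$ iterations. The contribution of the earlier iterations to $\hat x/\sqrt\epsilon$ is multiplied by $M^k$, so its expected norm is $O(\rho^{k/2})+o(1)$. Letting $k\to\infty$, we find that $\hat x/\sqrt\epsilon$ converges in distribution, along any bounded sequence of starting points, to a centered normal vector $Y$ with covariance

$$W=\sum_{j}D_jSD_j/\nu_j .$$

Clearly $\operatorname{tr}W\le\Gamma/\beta$. With $V:=\sum_jD_j^2/\nu_j$, (2) gives $W\preceq V\preceq I/\beta$. The Cauchy–Schwarz inequality for each eigenvalue, together with (2), gives $V^2\preceq\sum_j\varphi_jD_j^2/\nu_j^2$. Hence

$$\operatorname{tr}W^2\le\operatorname{tr}(WV)=\operatorname{tr}(SV^2)\le\sum_j\varphi_j\gamma_j^2/\nu_j^2\le\Lambda/\beta^2 .$$

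By Lemma 1 of [8],

$$\mathbb P\Big(|Y|^2\ge\operatorname{tr}W+2\sqrt{t\operatorname{tr}W^2}+2t\|W\|\Big)\le e^{-t}.$$

The threshold is at most $(\Gamma+\Lambda+3t)/\beta=1$, so the probability bound follows from (1). Finally, the schedule sums converge by dominated convergence, and rounding adds at most $T$ to the work. □

**Proof of the upper bound in Theorem 1:** Let $\sigma=1$ and $e^{-t}=p:=1/(2\Gamma)\le1/2$. Repeat Algorithm 1 indefinitely, starting each cycle at the previous output. This policy is open-loop.

Fix $p'\in(p,1)$ and let $\psi(x):=1+\|x\|_0$. For small $\epsilon$,

$$\mathbb E[\psi(\hat x);\ \hat x\notin X^*_\epsilon]\le p'\psi(x)\quad\text{for all }x\in X.$$

Indeed, $\mathbb E\|\hat x\|_0=o(1)\psi(x)$. The failure probability is at most $p+o(1)$ when $\|x\|_0\le1/p$, and at most $1\le p\,\psi(x)$ otherwise. For $x=x_0$, the left side is at most $p'$.

Thus the first $k$ cycles all fail with probability at most $(p')^k$. Letting $p'\downarrow p$ gives

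$$\limsup_{\epsilon\to0}\epsilon J^{\rm ol}_\epsilon\le\frac{\beta(\Gamma+\Lambda)}{1-p}\le\beta^2(1+1/\Gamma).$$

The square root of the right side is at most $\Gamma+2(\Lambda+3t)+1$. By (3), $\Lambda+t=O(\log(\kappa r))$. □

This schedule can be far from geometric. Let $S=I$, and let half the eigenvalues of $M$ equal $1/2$ and the other half $1-1/\kappa$. Then $\Gamma^2\le2d$. In the linearized model, an infinite geometric schedule $\nu_j\propto c^{-j}$ has work times mean gap equal to $(\sum_jc^{-j})(\sum_jc^j\gamma_j^2)$. Finiteness requires $c^{-1}>(1-1/\kappa)^2$, and the product is then at least $\kappa d/16$. By this measure, every constant growth factor loses a factor of at least $\kappa/32$.

### 3.3 A Supermartingale for the Gaussian Model

For the rest of Section 3, let $\sigma=1$, so that $S\preceq I$ and $\Gamma\ge1$. In the scaled variables $y=x/\sqrt\epsilon$ and $\nu=\epsilon N$, a stage costs $\nu n$. Near $x^*$, it is approximated by

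$$y'=M^ny+\nu^{-1/2}(I-M^n)S^{1/2}Z,\qquad Z\text{ standard normal}. \tag{4}$$

We construct a supermartingale for (4) that must become large if the unit ball is reached cheaply. It has one factor for each time scale of the algorithm.

Write the eigenvalues of $M$ as $e^{-h}$, so that $h\in[1/\kappa,\log\kappa]$. Divide them into $\ell=O(\log\kappa)$ *bands* of the form $h\in[h_i,5h_i/4)$. Let $P_i$ be the spectral projection of band $i$, and define

$$q_i:=\sqrt{\operatorname{tr}(P_iS)},\qquad g_{ij}:=\operatorname{tr}(P_iD_jSD_j).$$

We discard bands with $q_i=0$. Then $\gamma_j^2=\sum_ig_{ij}$ and $\sqrt{g_{ij}}\le q_i(1-e^{-5h_i/4})e^{-jh_i}$. Since $1-e^{-ch}\le c(1-e^{-h})$ for $c\ge1$,

$$\sum_j\sqrt{g_{ij}}\le\tfrac54q_i,\qquad\sum_je^{jh_i/2}\sqrt{g_{ij}}\le\tfrac52q_i. \tag{5}$$

Next, we concede a fraction $\eta_{ij}$ of each variance to the controller:

$$\eta_{ij}:=4e^{jh_i/2}/q_i,\qquad\hat g_{ij}:=(1-\eta_{ij})_+\,g_{ij},\qquad\hat\Gamma:=\sum_j\Big(\sum_i\hat g_{ij}\Big)^{1/2}.$$

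As $\sqrt{g_{ij}}-\sqrt{\hat g_{ij}}\le\eta_{ij}\sqrt{g_{ij}}$, the triangle inequality and (5) give

$$\hat\Gamma\ge\Gamma-10\ell. \tag{6}$$

Band $i$ is *active at lag $j$* if $\eta_{ij}\le1$. It is then active at all smaller lags, and $q_i\ge4$. If no band is ever active, then $\Gamma\le10\ell$ and the lower bound in Theorem 1 is trivial. Otherwise, let $K$ be the largest lag at which some band is active, and denote one such band by $*$.

Put $c_i:=5q_i/(2\Gamma)$. For a lag $a$, a state $y$, and a vector $v\ge0$ of accumulated variances, define

$$\Psi_a(y,v):=\prod_{i\text{ active at }a}\left(1+\frac{|P_iM^ay|^2-\min\{v_i,c_i\}}{2c_i}\right)^{-q_i},$$

$$\Theta_a(y):=\big(1+|P_*M^ay|^2\big)^{-2},\qquad\Phi_a:=\sqrt{\Psi_a\Theta_a}.$$

The functions $\Phi_a(\cdot,v)$, $a\le K$, are bounded and Lipschitz, uniformly in $v$.

**Lemma 1** *Let $0\le a\le K$, $n\ge1$, and $\nu>0$. Suppose that $v_i=0$ for every band that is inactive at lag $a+n$. Let $y'$ be given by (4), and let $v_i':=v_i+\nu^{-1}\sum_{j=a}^{a+n-1}\hat g_{ij}$. Then*

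$$\mathbb E\,\Phi_a(y',v')\le\begin{cases}\Phi_{a+n}(y,v)&\text{if }a+n\le K,\\ 3\kappa^2r^{3/2}\,\nu&\text{if }a+n>K.\end{cases}$$

**Proof:** Let $D:=M^a(I-M^n)=\sum_{j=a}^{a+n-1}D_j$ and $\tau_i:=\operatorname{tr}(P_iDSD)$. The matrices $D_j$ commute and are positive definite, so $\tau_i\ge\sum_{j=a}^{a+n-1}g_{ij}$.

On band $i$, the eigenvalues of $D$ differ by a factor of at most $\frac54e^{ah_i/4}$. Therefore $\|P_iD\|^2\le\frac{25}{16}e^{ah_i/2}\tau_i/q_i^2$. If the band is active at lag $a$, then $1+q_i\le5q_i/4$, and so

$$\tau_i-2(1+q_i)\|P_iD\|^2\ \ge\ (1-\eta_{ia})\tau_i\ \ge\ \nu(v_i'-v_i)\ \ge\ 0. \tag{7}$$

Let $B_s$ be a standard Brownian motion. For $s\in[0,1]$, set

$$U_s:=M^{a+n}y+\nu^{-1/2}DS^{1/2}B_s,$$

$$w_i(s):=2c_i+|P_iU_s|^2-\min\{v_i+s(v_i'-v_i),\,c_i\}.$$

Then $U_1$ is distributed as $M^ay'$, and $w_i\ge c_i+|P_iU_s|^2$. Consider the bounded process $\prod_i(w_i/2c_i)^{-q_i}$, with the product taken over the bands active at lag $a$. By Itô's formula, $\nu$ times its drift, divided by its value, is at most

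$$\sum_i\left[\frac{q_i\{\nu(v_i'-v_i)-\tau_i\}}{w_i}+\frac{2q_i|S^{1/2}DP_iU_s|^2}{w_i^2}\right]+2\Big|S^{1/2}\sum_i\frac{q_i}{w_i}DP_iU_s\Big|^2.$$

Since $S\preceq I$ and the vectors $DP_iU_s$ are orthogonal, this is at most

$$\sum_i\frac{q_i}{w_i}\Big[\nu(v_i'-v_i)-\tau_i+2(1+q_i)\|P_iD\|^2\Big],$$

which is nonpositive by (7). At $s=0$, the factor of each newly active band is at most one. Hence

$$\mathbb E\,\Psi_a(y',v')\le\Psi_{a+n}(y,v). \tag{8}$$

By (7), $\tau_*\ge6\|P_*D\|^2$. The same computation, with the single factor $(1+|P_*U_s|^2)^{-2}$, therefore gives $\mathbb E\,\Theta_a(y')\le\Theta_{a+n}(y)$. The first case of the lemma follows from the Cauchy–Schwarz inequality.

In the second case, $\Psi_{a+n}=1$. The vector $P_*M^ay'$ is normal with covariance $W_*$, where $\operatorname{tr}W_*=\tau_*/\nu\ge6\|W_*\|$. Concavity of the logarithm gives $\det(I+2sW_*)\ge(1+s\tau_*/(3\nu))^6$. Whatever the mean of this vector,

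$$\mathbb E\,\Theta_a(y')=\int_0^\infty se^{-s}\,\mathbb E\,e^{-s|P_*M^ay'|^2}ds\le\int_0^\infty\frac{s\,ds}{(1+s\tau_*/(3\nu))^3}\le\Big(\frac{3\nu}{\tau_*}\Big)^2.$$

Finally, $a\le K<a+n$ and $e^{Kh_*/2}\le q_*\le\sqrt r$. Thus

$$\tau_*\ge g_{*K}\ge q_*^2\kappa^{-2}e^{-5Kh_*/2}\ge\kappa^{-2}r^{-3/2}.$$

The claim follows from (8) and the Cauchy–Schwarz inequality. □

The second case of Lemma 1 controls repeated attempts. The initial mean of the supermartingale is proportional to the sample size with which an attempt begins.

**Lemma 2** *Let $t>0$ and $b:=\Gamma^2-(20\ell+10t)\Gamma$. Suppose that $\nu_0,\dots,\nu_K>0$ have sum at most $b$, that $v_i=\sum_{j=0}^K\hat g_{ij}/\nu_j$, and that $|y|^2\le1+1/\Gamma$. Then $\Phi_0(y,v)\ge e^t/4$.*

**Proof:** Let $\mathcal I:=\{i:v_i>c_i\}$. The arithmetic-geometric mean inequality and (5) give

$$\sum_j\nu_j+\Gamma^2\sum_{i\notin\mathcal I}v_i\ \ge\ 2\Gamma\sum_j\Big(\sum_{i\notin\mathcal I}\hat g_{ij}\Big)^{1/2}\ \ge\ 2\Gamma\hat\Gamma-\Gamma^2\sum_{i\in\mathcal I}c_i.$$

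By (6), it follows that $\sum_i\min\{v_i,c_i\}\ge1+10t/\Gamma$. Bands inactive at lag $0$ have $v_i=0$, and $q_i/(2c_i)=\Gamma/5$ for every band. Since $\log(1+z)\le z$,

$$\log\Psi_0(y,v)\ge\frac\Gamma5\Big(\sum_i\min\{v_i,c_i\}-|y|^2\Big)\ge2t-\frac15.$$

As $\Theta_0(y)\ge1/9$, the conclusion follows. □

### 3.4 Lower Bound for the Stochastic Program

Take $t:=\log(12\kappa^2r^{3/2}\Gamma^3)$, which is $O(\log(\kappa r))$ by (3), and let $b$ be as in Lemma 2. We may assume that $b>0$, since the lower bound is otherwise trivial.

Given any policy, halt it just before a stage that would take its scaled cost $\sum_k\nu_kn_k$ above $b$. We say that it *succeeds* if it reaches $X_\epsilon^*$ before it is halted. The next lemma shows that a successful run ends in the range where (4) is accurate.

**Lemma 3** *For every $p>0$, there are $\delta>0$ and $R<\infty$ such that the following holds for all small $\epsilon$ and all policies. Outside an event of probability $p$, a successful run has at least $K+1$ stages, and each of its last $K+1$ stages has $\nu\ge\delta$ and starts in $\{|y|\le R\}$.*

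**Proof:** Let $p':=p/(2K+2)$ and $R_0:=2$. By (1) and convexity, a successful run ends in $\{|y|\le R_0\}$. We define $\delta_l$ and $R_{l+1}$ from $R_l$, for $l=0,\dots,K$.

By Assumption 3, a stage with $\nu<\delta_l$ ends in $\{|y|\le R_l\}$ with conditional probability at most $C_1R_l^3\delta_l^{1/2}\nu$. The probability that any such stage does so is at most $C_1R_l^3\delta_l^{1/2}b$. Choose $\delta_l$ to make this at most $p'$.

There are at most $b/\delta_l$ stages with $\nu\ge\delta_l$, and each has $n\le b/\delta_l$. By Chebyshev's inequality, $|\xi_N|/\sqrt\epsilon$ is bounded by a constant in all of them, outside an event of probability $p'$. Apply the second inequality of Assumption 2(i) backward through the $n$ iterations. For small $\epsilon$, it shows that such a stage, if it ends in $\{|y|\le R_l\}$, starts in $\{|y|\le R_{l+1}\}$ for a constant $R_{l+1}$.

Set $\delta:=\min_l\delta_l$ and $R:=\max_lR_l$, and trace a successful run backward. Since $|x_0|/\sqrt\epsilon>R$ for small $\epsilon$, the trace cannot reach the initial point within $K+1$ stages. □

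**Proof of the lower bound in Theorem 1:** Fix $p$, $\delta$, and $R$ as in Lemma 3. A stage of the halted policy is *regular* if it has $\nu\ge\delta$ and starts in $\{|y|\le R\}$. Regularity is known before the sample is drawn.

A regular stage has $\nu\in[\delta,b]$ and $n\le b/\delta$. Apply Assumption 2(ii) $n$ times, and then the central limit theorem. The conditional law of the next scaled state approaches that of (4) in the bounded Lipschitz metric, uniformly over regular stages. Hence Lemma 1 holds for the true transition, with an additive error $e(\epsilon)\to0$ that does not depend on the policy.

Number the iterations consecutively across stages. For each integer $T>K$, let $k(T)$ be the stage containing iteration $T-K$, if there is one. Let $E_T$ be the event that some stage ends exactly at iteration $T$ and that all stages from $k(T)$ to that one are regular.

Measure lags from iteration $T$. Start with $v=0$ just before stage $k(T)$, and update $v$ as in Lemma 1. Let $Y_T:=\Phi_0(y,v)$, evaluated at iteration $T$, on $E_T$, and let $Y_T:=0$ otherwise.

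Whether a stage is $k(T)$, and whether it runs past iteration $T$, are also known before its sample is drawn. We can therefore condition backward through at most $K+1$ stages. The second case of Lemma 1 applies to stage $k(T)$ and the first case to the later ones. This gives

$$\mathbb E\,Y_T\le\mathbb E\Big[3\kappa^2r^{3/2}\nu_{k(T)}+(K+1)e(\epsilon);\ k(T)\text{ exists and is regular}\Big].$$

Stage $k$ equals $k(T)$ for exactly $n_k$ values of $T$. Therefore

$$\sum_T\mathbb E\,Y_T\le3\kappa^2r^{3/2}b+(K+1)e(\epsilon)\,b/\delta .$$

For small $\epsilon$, $X_\epsilon^*\subset\{|y|^2\le1+1/\Gamma\}$. By Lemmas 2 and 3, outside an event of probability $p$, success implies $Y_T\ge e^t/4$ for some $T$. Markov's inequality, $b\le\Gamma^2$, and the choice of $t$ yield

$$\mathbb P(\text{success})\le p+1/\Gamma+o(1),$$

uniformly over policies. Since $p$ is arbitrary,

$$\liminf_{\epsilon\to0}\epsilon J_\epsilon\ge b(1-1/\Gamma)\ge\Gamma^2-(20\ell+10t+1)\Gamma .$$

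We conclude by using $\sqrt{\Gamma^2-z\Gamma}\ge\Gamma-z$ for $0\le z\le\Gamma$. □

## 4 Parameter Estimation

Algorithm 1 needs $M$ and $S$, but it needs neither $x^*$ nor a test for membership in $X_\epsilon^*$. In the setting of Proposition 1, we can precede it by a pilot run. Perform $\lceil\epsilon^{-1/3}\rceil$ iterations with sample size $\lceil\epsilon^{-1/3}\rceil$. At the resulting point, compute the sample Hessian $\hat H$ and the sample gradient covariance $\hat\Sigma$ from a fresh sample of the same size.

**Corollary 1** *Let $F$ and $A_N$ be as in Proposition 1; neither (a) nor (b) is needed. Fix $t>0$, and run Algorithm 1 once from $x_0$, with $M$ and $S$ computed from $\hat H$ and $\hat\Sigma$. Then $\liminf_{\epsilon\to0}\mathbb P(\hat x\in X^*_\epsilon)\ge1-e^{-t}$. Moreover, $\epsilon$ times the total work converges in probability to a number no larger than*

$$\big(\Gamma+\sigma(3+\log\kappa+3t)\big)^2.$$

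**Proof:** The pilot costs $O(\epsilon^{-2/3})$, and its last iterate converges to $x^*$ in probability by Assumption 2(i). The Hessians are bounded and continuous, and the gradients are uniformly Lipschitz. The law of large numbers therefore gives $(\hat H,\hat\Sigma)\to(H,\Sigma)$ in probability. Pass to almost surely convergent subsequences, condition on the pilot, and apply Proposition 2. □

Suppose that Assumption 3 also holds and that $r\gg(\log\kappa+t)^2$. This implementable algorithm then uses essentially the same work as the best controller that knows the program and recognizes $X_\epsilon^*$ on arrival.

## 5 Value of Feedback

In this section, in the original coordinates, $X=\mathbb R^d$ and

$$F(x,\omega)=\tfrac12(x-\omega)^\top H(x-\omega),\qquad H=\operatorname{diag}(h_1,\dots,h_d),\quad0<h_i<1, \tag{9}$$

where $\omega$ is centered normal with covariance $2H^{-1}$. We use the gradient method with unit step, $\mathcal N=\mathbb N$, and $x_0=(1,\dots,1)^\top$. Then $S=I$, $r=d$, $M=I-H$, and $X_\epsilon^*=\{|y|\le1\}$. The model (4) is exact, and Assumptions 1–3 hold for $d\ge3$.

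### 5.1 Many Time Scales

**Theorem 2** *There are universal constants $c,C,Q_0>0$ with the following property. Let $1\le\ell\le d-2$, and let $Q\ge Q_0$ be an even integer. In (9), take $h_i=Q^{-i}$ for $i\le\ell$ and $h_i=1/2$ for $i>\ell$, so that $\kappa=Q^\ell$. Then*

$$\liminf_{\epsilon\to0}\epsilon J_\epsilon^{\rm ol}\ge c\,\ell^2,\qquad\limsup_{\epsilon\to0}\epsilon J_\epsilon\le C\big(d+\ell^2Q^{-1/4}\big).$$

**Proof:** First consider an open-loop policy, and let $b:=\ell^2/(64e^3)$. Take a stage $k$ that ends within scaled cost $b$. At its end, the coordinates of $y$ are independent and normal.

Suppose that at least $\kappa$ iterations have been performed. Let $b_i$ be the scaled cost of the iterations with lags in $[Q^i/2,Q^i)$. These sets are disjoint, so $\sum_{i\le\ell}b_i\le b$. Over the $i$-th set, the numbers $h_i(1-h_i)^j$ have sum at least $1/8$.

Reusing a sample within a stage can only increase the variance of $y_i$. The Cauchy–Schwarz inequality therefore gives $\operatorname{Var}y_i\ge1/(64b_i)$. Consequently,

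$$\mathbb P\Big(\sum_{i\le\ell}y_i^2\le1\Big)\le e^{\ell/2}\prod_{i\le\ell}\mathbb E\,e^{-\ell y_i^2/2}\le e^{\ell/2}\prod_{i\le\ell}\Big(\frac{64b_i}{\ell}\Big)^{1/2}\le e^{-\ell}.$$

If fewer than $\kappa$ iterations have been performed, the mean of $y_\ell$ is of order $\epsilon^{-1/2}$. The same probability is then $O(\sqrt\epsilon)$, whatever the variance.

Independently, $y_{d-1}$ and $y_d$ have variances at least $1/(4\nu_k)$, so $\mathbb P(y_{d-1}^2+y_d^2\le1)\le2\nu_k$. Summing over stages, the probability of reaching $X_\epsilon^*$ within scaled cost $b$ is at most $2b(e^{-\ell}+o(1))<1/2$. This proves the first bound.

For the second bound, we use single-iteration stages and settle the slow coordinates one at a time. Put $\nu_i:=\ell h_iQ^{-3/4}$ for $i\le\ell$. An *attempt* has three parts.

1. Use $\nu=\nu_\ell(1-h_\ell)^j$ for $j=T-1,\dots,0$. Choose the least $T$ for which $(1-h_l)^{2T}y_l^2\le h_l/\nu_\ell$ for every coordinate $l$ of the starting state.
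2. For $i=\ell,\dots,1$, carry out phase $i$: use $\nu=\nu_i$ for $1/h_i$ iterations, and then continue until $y_i$ changes sign.
3. Use $\nu=2\nu_1,4\nu_1,\dots$, ending with the first value that is at least $4d$.

All expectations below are conditional on the state at the start of the attempt.

After the first part, $\mathbb E y_l^2\le2h_l/\nu_\ell$ for all $l$. The lengths of phases $\ell,\dots,i$ are independent of the noise in every coordinate $l$ with $h_l>h_i$. For these coordinates $h_l/h_i\ge Q/2$. Since $\nu_{i-1}=Q\nu_i$, induction shows that after phase $i$,

$$\mathbb E y_l^2\le(2Qe^{-Q}+1)h_l/\nu_i\le2h_l/\nu_i. \tag{10}$$

In particular, $\mathbb E y_i^2\le2Qh_i/\nu_i$ at the start of phase $i$.

During phase $i$, observe $y_i$ every $1/h_i$ iterations, and divide it by the standard deviation of the noise over that period. This standard deviation is of order $\sqrt{h_i/\nu_i}$. The observations satisfy $z'=\theta z+\zeta$, with $0<\theta\le1/e$ and $\zeta$ standard normal. For $z>0$,

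$$\mathbb E[z'+2;\ z'>0]\le1.8\,\theta z+1.4\le(z+2)-0.6 .$$

By symmetry, the expected number of observations before a sign change is at most $(|z|+2)/0.6$. Phase $i$ therefore has expected length $O(\sqrt Q/h_i)$ and expected scaled cost $O(\ell Q^{-1/4})$. The first part costs at most $\ell Q^{-3/4}$, and the third at most $16d$.

The overshoot of a standard normal variable over a nonnegative level is stochastically dominated by its absolute value. Thus $\mathbb E y_i^2\le h_i^2/\nu_i$ at the end of phase $i$. Afterward, $y_i^2-h_i^2\sum1/\nu$ is a supermartingale, where the sum runs over the subsequent iterations. At the end of the attempt,

$$\sum_{i\le\ell}\mathbb E y_i^2\le\sum_{i\le\ell}h_i^2\Big[\frac1{\nu_i}+\sum_{l<i}\frac{O(\sqrt Q)}{h_l\nu_l}+\frac1{\nu_1}\Big]=O(Q^{-1/4}).$$

By (10), each coordinate with $h_l=1/2$ has second moment at most $1/\nu_1$ after phase 1. By induction, its second moment is at most $1/\nu$ after each iteration of the third part. These coordinates together contribute at most $1/4$.

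For large $Q_0$, we obtain $\mathbb E|y|^2\le1/2$, so the attempt succeeds with probability at least $1/2$. We repeat attempts until one succeeds.

It remains to round the sample sizes up. This lowers the variances and changes each $\nu_i$ by a factor $1+o(1)$. It adds at most $\epsilon$ per iteration to the scaled cost, and the expected number of iterations is $O(\log(1/\epsilon))$ for a fixed program. The second bound follows. □

**Corollary 2** *Along any sequence of instances that satisfy Assumptions 1–3 and $r/\log^2\kappa\to\infty$, we have $\limsup_{\epsilon\to0}J_\epsilon^{\rm ol}/J_\epsilon\to1$. In contrast, if $d\to\infty$ and $d/\log^2\kappa\to0$, there are instances of (9) with $r=d$ and condition number at most $\kappa$ for which $\liminf_{\epsilon\to0}J_\epsilon^{\rm ol}/J_\epsilon\to\infty$.*

**Proof:** The first claim follows from Theorem 1 and (3). For the second, choose $\ell$ with $\sqrt d\ll\ell\ll\min\{d,\log\kappa\}$. Apply Theorem 2 with $Q$ equal to the largest even integer not exceeding $\kappa^{1/\ell}$. □

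### 5.2 One Time Scale

If $H=hI$ in (9), then $\Gamma^2=d$, and we can find the exact constant for small $h$. The optimal rule makes the sample size inversely proportional to $|\nabla f(x)|^2$. It is an idealized form of the norm test of [2].

**Theorem 3** *In (9), let $H=hI$ and $d\ge5$. For every $h\in(0,1)$ and $\epsilon>0$,*

$$\epsilon J_\epsilon\ge(d-4)\Big(1-\frac{\epsilon}{f(x_0)-f^*}\Big).$$

*The stationary policy $n=1$, $N=\lceil h(d-4)/(f(x)-f^*)\rceil$ has expected work $\tilde J_\epsilon$ satisfying*

$$\lim_{h\to0}\ \limsup_{\epsilon\to0}\ \epsilon\tilde J_\epsilon=d-4.$$

**Proof:** See Appendix. □

## 6 Conclusions

Under Assumptions 1–3, and when $r\gg\log^2\kappa$, the sample-size control problem has a simple asymptotic solution. Its value is the squared path length of the algorithm divided by $\epsilon$. One iteration per sample suffices, and the sample sizes should follow the algorithm's step lengths in reverse order. Below this threshold, a controller that knows the solution can gain an unbounded factor by waiting for favorable fluctuations on one time scale after another.

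The general results take $\epsilon\to0$ for a fixed program and do not say how small $\epsilon$ must be. They do not cover active inequality constraints, momentum, or line searches whose accepted step keeps changing near the solution. Controls must be selected before the sample of a stage is drawn, as in [15]. For stages of arbitrary length, we have verified Assumption 3 only for the programs in Proposition 1(b).

## Appendix

**Proof of Proposition 1.** We work in the original coordinates and take their Euclidean norm as $\|\cdot\|_0$. Let $\bar H$ be the average Hessian of $f_N$ on the segment from $x^*$ to $x$. Then

$$x-\alpha\nabla f_N(x)-x^*=(I-\alpha\bar H)(x-x^*)-\alpha\nabla f_N(x^*).$$

The eigenvalues of $I-\alpha\bar H$ lie in $[1-\alpha\lambda_{\max},1-\alpha\lambda_{\min}]\subset(0,1)$. The projection is nonexpansive, and it is inactive whenever its output is interior to $X$. This gives Assumption 2(i).

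By dominated convergence and the law of large numbers, $\bar H\to H$ in probability, uniformly over $|x-x^*|\le R/\sqrt N$. On this set the projection is inactive with probability tending to one. This gives Assumption 2(ii), since $I-\alpha H$ commutes with the change of coordinates.

For Assumption 3, we use the following consequence of [1]. If $N$ independent random vectors in $\mathbb R^k$ have densities bounded by $B$, then their average has a density bounded by $(eN)^{k/2}B$.

In case (a), it suffices to consider balls around $x^*$ that lie in the interior of $X$, since the bound is otherwise trivial for large $C_1$. If $A_N(x)$ lies in such a ball of radius $s$, then $\nabla f_N(x)$ lies in a fixed ball of radius $s/\alpha$. This has probability $O((\sqrt Ns)^3)$.

In case (b), condition on the $\omega'$ components of the sample, and let $\bar\zeta$ be the average of the $\zeta$ components. If $G$ is quadratic, with sample Hessian $\bar H$, then $A_N^n(x)$ is affine in $\bar\zeta$ with matrix $\alpha\sum_{j<n}(I-\alpha\bar H)^j\succeq\alpha I$. If $G$ is separable, induction on $n$ shows that each coordinate of $A_N^n(x)$ increases at rate at least $\alpha$ in the corresponding coordinate of $\bar\zeta$.

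In both situations, $|A_N^n(x)-x^*|\le s$ confines $\bar\zeta$ to a set of diameter $2s/\alpha$. Its probability is at most $\min\{1,O((\sqrt Ns)^d)\}=O((\sqrt Ns)^3)$. □

**Proof of Theorem 3.** We use the reciprocal of a noncentral chi-square variable, as in the theory of Stein estimation [17]. For $a\in\mathbb R^d$, let $\Pi$ be Poisson with mean $|a|^2/2$. Using $u\le e^{u-1}$, we obtain

$$\mathbb E\frac1{|a+Z|^2}=\mathbb E\frac1{d-2+2\Pi}=\frac12\int_0^1u^{(d-4)/2}e^{|a|^2(u-1)/2}\,du\le\frac1{d-4+|a|^2}.$$

Apply this to (4), with $m:=(1-h)^n$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac1{|y'|^2}\le\frac1{m^2|y|^2+(1-m)^2(d-4)/\nu}\le\frac1{|y|^2}+\frac\nu{d-4}.$$

A policy with finite expected work terminates almost surely, and $|y|^{-2}\ge1$ at termination. Summing over stages and using Fatou's lemma proves the lower bound.

Under the stated policy, $y'/|y|=(1-h)y/|y|+sZ$ with $s^2\le h/(d-4)$. Fix $\eta>0$, and let $\chi(y):=\min\{|y|^{-2},1+\eta\}$. For $|y|>1$, we have $\chi(y')\ge|y|^{-2}\chi(y'/|y|)$.

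The function $\chi$ is bounded, and it is smooth near the unit sphere. For $\theta\in\{3/4,1\}$, Taylor's formula gives

$$\mathbb E\,\chi(y'/|y|)^\theta=1+2\theta h-\theta(d-2-2\theta)s^2+o(h),$$

uniformly in $s^2\le h/(d-4)$. The right side is at least $1+h+o(h)$ for $\theta=1$, and at least $1+3h/8+o(h)$ for $\theta=3/4$. For small $h$, summation up to termination yields

$$\mathbb E\sum_{k<k_\epsilon}|y_k|^{-2}\le\frac{1+\eta}{h+o(h)},\qquad\mathbb E\sum_{k<k_\epsilon}|y_k|^{-3/2}=O(1/h). \tag{11}$$

The first bound gives $\epsilon\tilde J_\epsilon\le(d-4)(1+\eta)(1+o(1))+\epsilon\,\mathbb E k_\epsilon$, where $o(1)$ refers to $h\to0$.

It remains to show that $\mathbb E k_\epsilon=o(1/\epsilon)$ for fixed $h$. Let $\tau$ be any bounded truncation of $k_\epsilon$, and let $x_k=\sqrt\epsilon\,y_k$. Since $N\ge1$, we have $\mathbb E|x'|^2\le(1-h)|x|^2+d$. Therefore $\mathbb E\sum_{k<\tau}|x_k|^2\le B(1+\mathbb E\tau)$, with $B$ independent of $\epsilon$ and of the truncation.

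For a suitable constant $B'$, we have $1\le|x|^2/(2B)+B'|x|^{-3/2}$ for all $x\ne0$. The second bound in (11) now gives

$$\mathbb E\tau\le\tfrac12(1+\mathbb E\tau)+O(\epsilon^{-3/4}).$$

Hence $\mathbb E k_\epsilon=O(\epsilon^{-3/4})$. Since $\eta$ is arbitrary, the proof is complete. □
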